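# Zipfian frequencies limit systematicity from scale in iterated learning with deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated learning lowers the rank of the language represented by a deep linear network. Jarvis, Klein, Rosman and Saxe showed that, when all meanings are equally frequent, a growing vocabulary also removes the network's dependence on noncompositional inputs. We determine how far these two benefits can be combined when frequencies are unequal. We use their decoupled dynamics and their datasets with matching inputs and outputs, which have $n$ binary attributes and $2^n$ meanings. Frequencies proportional to $j^{-\alpha}$ are assigned to the meanings in random order. For languages that keep $k$ modes, with $k$ at least a constant multiple of $n$, we prove a lower bound on the loss of compositional weight. It holds for every depth, number of generations and choice of stopping times, and is tight up to constants. For $\alpha>1$ it says that $k$ replaces $2^n$ as the effective vocabulary size. For $\alpha>1$ and noncompositional features of fixed strength, we also find the exact limiting trade-off between $k/n$ and reliance on those features. This reliance is positive at every finite ratio. At rank $n$ and fixed feature strength, systematicity emerges from scale if and only if $\alpha\le1$, and we extend this criterion to arbitrary frequency profiles.

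iterated learning | systematic generalization | Zipf's law | linear neural networks

> **Significance.** Repeated transmission can make a language simpler, and a large vocabulary can push learners from memorization toward rules. In a solvable network model, we show that these mechanisms conflict when word frequencies are strongly skewed. The modes removed during transmission carry the evidence that rare words provide for the rule. Zipf's classical exponent of one is the steepest power law at which the simplified language still becomes fully systematic as the vocabulary grows.

A few expressions account for much of what a language learner hears. Word frequencies roughly follow Zipf's law, under which the $j$-th most common item has frequency proportional to $j^{-\alpha}$, with $\alpha$ near one (1). This matters for iterated learning (IL), in which each learner is trained on the productions of its predecessor. In simulations of IL, frequent meanings can sustain irregular forms while rare ones follow rules (2).

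Jarvis et al. (3) analyzed IL in deep linear networks and separated two kinds of systematicity. *Output systematicity* arises because IL removes slowly learned modes, lowering the rank of the language. *Input systematicity* requires the network to ignore features that only identify an individual object. They found that IL does not supply the second property but scale does: the weights from these features to the compositional outputs vanish as the number of meanings grows. They called this *weak* systematicity and suggested that it fits with the Zipfian distribution of words. Their calculation, however, gives every meaning the same frequency.

Here we put frequencies into that model. A network trained to convergence is unaffected by them. A network produced by IL is affected, and under steep frequency laws no training schedule avoids the cost. We first give the dynamics and compare the question to earlier work. We then prove a lower bound, an exact trade-off, and a criterion for weak systematicity. Full proofs are in the *SI Appendix* below.

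## Iterated Learning Dynamics with Unequal Frequencies

We use the datasets of refs. 3 and 4 with $n_x=n_y=n$ and $k_x=k_y$, which we call *matched*. There are $P=2^n$ meanings. The columns $z_1,\dots,z_P$ of $Z\in\{-1,1\}^{n\times P}$ list all attribute patterns. Each meaning also has $k_x$ private identity features of intensity $r$. An isometry merges these into one block, giving

$$X=Y=\begin{bmatrix}Z\\ \sqrt c\,I_P\end{bmatrix},\qquad c=k_xr^2. \tag{1}$$

The first $n$ coordinates are compositional ($\Omega$) and the others are noncompositional ($\Gamma$).

Meaning $j$ has frequency $p_j$, where $p_1\ge\dots\ge p_P>0$. The columns of $Z$ are in uniformly random order. "With high probability" refers to this order, as $n\to\infty$.

Each learner follows gradient flow on $\frac12\sum_jp_j\|Y_j-WX_j\|^2$, and its outputs become the next learner's targets. Put $F=\operatorname{diag}(p)$ and $\Sigma=XFX^T$. Let $\Sigma$ have orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_P>0=\lambda_{P+1}=\dots=\lambda_{P+n}$.

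As in refs. 3 and 5, the modes are decoupled and start at a common strength $\pi_0\in(0,1)$. This is exact if each of the $D$ layers starts at $\pi_0^{1/D}$ times the projector onto the span of the inputs, an initialization that does not depend on the frequencies. The mapping is then $W=\sum_i\pi_iu_iu_i^T$, with $\pi_i=0$ for $i>P$. For $i\le P$, generation $G\ge1$ obeys

$$\tau\dot\pi_i=D\lambda_i\,\pi_i^{2-2/D}\,(\pi_i^{G-1}-\pi_i),\qquad \pi_i(0)=\pi_0, \tag{2}$$

where $\pi_i^{G-1}$ is the parent's final strength and $\pi_i^0=1$. For $D=2$, the solution is Eq. 5 of ref. 3.

An *IL outcome* is any $W$ obtained after finitely many generations. Each generation may have its own depth and stopping time, chosen with full knowledge of the data. An outcome *keeps at most $k$ modes* if $\pi_{k+1}\le\frac12$. We write $\Pi_k$ for the projector onto the modes with $\lambda_i>\lambda_{k+1}$. It has rank at most $k$.

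**Observation 1.** *In every IL outcome, $\pi_i\in[0,1]$ is a nondecreasing function of $\lambda_i$. Every $\Pi_k$ is a limit of IL outcomes.*

*Proof:* For a target of at least $\pi_0$, the solution of Eq. 2 stays between $\pi_0$ and the target. It is nondecreasing in both $\lambda_it$ and the target, so induction on $G$ gives the first claim.

The second claim is the usual small-initialization limit (6). Take $D=2$, choose $\lambda^*$ just above $\lambda_{k+1}$, and stop at $t=\tau\ln(1/\pi_0)/(2\lambda^*)$. Then $\pi_i=[1+(\pi_0^{-1}-1)\pi_0^{\lambda_i/\lambda^*}]^{-1}$ for $i\le P$. Now let $\pi_0\to0$. ∎

Let $W_{\Omega\Omega}$ and $W_{\Omega\Gamma}$ be the blocks of $W$ that produce compositional outputs from compositional and noncompositional inputs, respectively.

**Definition 1:** The *leak* and the *deficit* of a mapping are

$$\mathcal L(W)=\|W_{\Omega\Gamma}\|_F^2,\qquad \Delta(W)=\operatorname{tr}(I_n-W_{\Omega\Omega}).$$

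We write $\Delta_k=\Delta(\Pi_k)$.

The leak is the square of the $X_\Gamma Y_\Omega$-Norm of ref. 3. A silent network has no leak, so we also need the deficit, which measures how much of the rule is missing from the compositional pathway. On a new object with uniformly random attributes and no familiar identity feature, the mean squared error per attribute is $\|I-W_{\Omega\Omega}\|_F^2/n\ge(\Delta/n)^2$.

IL outcomes and their limits satisfy $\mathcal L\le\Delta$ (Lemma 1). We call a sequence of such mappings *weakly systematic* if $\Delta\to0$ in probability, so that both quantities vanish.

A network trained to convergence on the original labels represents $\Pi_P$, whatever the frequencies. It has

$$\frac{\Delta_P}{n}=\frac{c}{c+P},\qquad \mathcal L(\Pi_P)=\frac{cnP}{(c+P)^2}. \tag{3}$$

With equal frequencies, $\Pi_n$ has these same values, in agreement with Eq. 14 and Observation 7 of ref. 3. In that case, reducing the rank from $2^n$ to $n$ costs nothing.

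## Comparison to Prior Models

Kirby (2) obtained the link between frequency and irregularity in simulations of grammar induction. De Ponte et al. (7) recently simulated neural IL with the same frequency model as ours, a Zipf law on shuffled bit strings. They found that the most frequent meanings become compositional more slowly. Neither study proves a limit over all training schedules. Mobahi et al. (8) showed that repeated self-distillation acts as an increasingly selective spectral filter. Our question is what such a filter must do to the division of weight between compositional and identity features.

The closest mathematical work concerns benign overfitting. If $c\to0$ with $n$ fixed, Eq. S13 gives

$$\Delta_n/c\ \to\ \operatorname{tr}\big[(ZFZ^T)^{-2}ZF^2Z^T\big].$$

This is the variance term of minimum-norm interpolation with the usual roles exchanged. Attributes act as training examples, meanings act as features, and word frequencies act as the covariance spectrum. Bartlett et al. (9) characterized when this variance vanishes. Mallinar et al. (10) derived the value $\alpha-1$ for power-law spectra from an approximate risk formula. Our rank-$n$ criterion and constant are counterparts of those results. Our proofs do not use them, and they cover fixed $c>0$ and ranks above $n$, which this regression formula does not describe.

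## The Cost of Output Systematicity

**The Effective Vocabulary.** Our first result identifies what replaces $P$ in Eq. 3 after IL. Define

$$V(k)=\begin{cases}
k,&\alpha>1,\\
k\ln^2(eP/k),&\alpha=1,\\
k^{2\alpha-1}P^{2-2\alpha},&\frac12<\alpha<1,\\
P/\ln(eP/k),&\alpha=\frac12,\\
P,&0<\alpha<\frac12.
\end{cases} \tag{4}$$

**Theorem 1.** *Consider matched datasets with $p_j\propto j^{-\alpha}$, $\alpha>0$. There are an absolute constant $b$ and constants $C_1,C_2>0$ depending only on $\alpha$ for which the following holds with high probability. For all $(b+1)n\le k\le P$ and all $c>0$, with $c\le k$ if $\alpha\le1$, every IL outcome $W$ that keeps at most $k$ modes satisfies*

$$\frac{\Delta(W)}n\ \ge\ C_1\frac{c}{c+V(k)},\qquad\text{while}\qquad \frac{\Delta_k}{n}\ \le\ C_2\frac{c}{c+V(k)}.$$

*Proof Sketch:* Each mode carries part of the compositional weight, and $\Delta_k$ is the part carried by the discarded modes. An exact matrix identity determines a smoothed version of this quantity up to constants. Comparing two smoothing scales shows that a constant fraction of it lies below the cutoff.

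A language of rank $k$ has a Rank-Cardinality Ratio (3) of at least $k/P$. For $\alpha>1$, each factor by which IL improves this ratio is therefore lost from the effective vocabulary, up to a constant.

For example, take $\alpha>1$ and $c=n$, so that identity and attribute features have equal total strength. Ordinary training has $\Delta/n\le n2^{-n}$. Every IL outcome that keeps $O(n)$ modes has $\Delta/n$ bounded away from zero. It thus has constant mean squared error per attribute on new objects, however large the vocabulary.

At $\alpha=1$, with $c$ fixed and $O(n)$ modes kept, the bound is $\Delta/n=\Omega(n^{-3})$. A deficit of $\varepsilon$ per attribute then requires $\exp(\Omega(\varepsilon^{-1/3}))$ meanings, compared with $O(1/\varepsilon)$ in Eq. 3.

**The Exact Trade-Off.** For $\alpha>1$ we can determine the leak itself, including its constant. For $0<\phi<\pi/\alpha$, set

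$$\kappa=1+\frac1\pi\left[\frac{\alpha\sin\phi\,\sin((\alpha-1)\phi)}{\sin(\alpha\phi)}-(\alpha-1)\phi\right], \tag{5}$$

$$\Psi_\alpha(\kappa)=(\alpha-1)\Big(1-\frac{\alpha\phi}{\pi}\Big)+\frac{\sin(\alpha\phi)\,\sin((\alpha-1)\phi)}{\pi\sin\phi}. \tag{6}$$

The proof shows that $\kappa$ increases from $1$ to $\infty$ with $\phi$. These equations define a positive decreasing function, which extends continuously to $\Psi_\alpha(1)=\alpha-1$.

**Theorem 2.** *Consider matched datasets with $c>0$ fixed and $p_j\propto j^{-\alpha}$, $\alpha>1$. Let $k\ge n$ and $k/n\to\kappa\in[1,\infty)$. With high probability, all IL outcomes simultaneously satisfy*

$$\mathcal L(W)\ \ge\ (\pi_n-\pi_{k+1})^2\,\big(c\,\Psi_\alpha(\kappa)-o(1)\big).$$

*The constant is optimal: both $\mathcal L(\Pi_k)$ and $\Delta_k$ converge in probability to $c\,\Psi_\alpha(\kappa)$. With high probability, $\Pi_k$ gives distinct signals to all $P$ meanings.*

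*Proof Sketch:* We compute two limiting spectral measures. One counts modes, and the other weights each mode by its compositional content. Their transforms are governed by the same equation, whose solution on the negative axis gives Eqs. 5 and 6. A commutator identity transfers the bound to partially learned modes.

The factor $\pi_n-\pi_{k+1}$ tends to one exactly when IL maintains the first $n$ modes and removes those beyond the $k$-th. For the rank-$n$ language that IL aims at in ref. 3, we obtain

$$X_\Gamma Y_\Omega\text{-Norm}\ \longrightarrow\ \sqrt{k_xr^2(\alpha-1)}. \tag{7}$$

Without IL, the limit on the same data is zero. Keeping more modes helps only slowly, since Eqs. 5 and 6 give $\kappa\Psi_\alpha(\kappa)\to(\alpha/\pi)^2\sin^2(\pi/\alpha)$ as $\kappa\to\infty$.

**The Requirement of a Heavy Tail.** We now allow any frequency profile, which may depend on $n$. Let $T_m=\sum_{j>m}p_j$.

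**Theorem 3.** *Consider matched datasets with $c>0$ fixed. The mappings $\Pi_n$ are weakly systematic if and only if*

$$\frac{n\,p_{\lceil\varepsilon n\rceil}}{T_n}\to0\qquad\text{for every }\varepsilon\in(0,1). \tag{8}$$

*If Eq. 8 fails, there is a $\beta>0$ such that, along a subsequence and with high probability, every IL outcome keeping at most $n$ modes has $\Delta\ge\beta$.*

*Proof Sketch:* Under Eq. 8, the rare meanings jointly determine the leading modes, and their identity features average out. Otherwise, on the order of $n$ frequent meanings each have a substantial influence on those modes. Each of them diverts weight of order $c/n$ to its own identity feature.

For power laws, Eq. 8 holds exactly when $\alpha\le1$. Together with Theorem 2, this gives $\mathcal L(\Pi_n)\to c\max(\alpha-1,0)$ for every $\alpha\ge0$.

**Generalizing Beyond the Learner.** One might hope to remove the leak by teaching the refined language to a modular or regularized network. This fails for linear learners, because the leak has become part of the labels.

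**Proposition 1.** *Let $W$ be an IL outcome on a matched dataset, or a limit of such outcomes. Let $\hat Y_\Omega$ be the compositional rows of $WX$. Then*

$$\min_U\|\hat Y_\Omega-UZ\|_F^2\ \ge\ c\,\big(\mathcal L(W)-cn/P\big).$$

*Any linear map that reproduces $\hat Y_\Omega$ from inputs with identity strength $c'$ has leak at least $(c/c')(\mathcal L(W)-cn/P)$. In the setting of Theorem 2, with high probability, the meanings $j>Ln$ contribute only $O(L^{1-2\alpha})$ to $\mathcal L(\Pi_n)$, for every $L\ge1$.*

*Proof Sketch:* The component of $W_{\Omega\Gamma}$ that is linear in the attributes has squared norm at most $cn/P$. No compositional pathway can produce the remainder.

The original compositional outputs were exactly regular. For $\alpha>1$, reduction to rank $n$ therefore *creates* graded irregularity and places it mainly on the most frequent meanings.

The proposition also applies when $k_x\ne k_y$. The inputs have full column rank, so the best rank-$k$ predictions depend only on $Y$ and $p$. When the cutoff has no tie, they equal $\Pi_kY$, with $\Pi_k$ computed from $Y$. Under the other assumptions of Theorem 2, a network making these predictions has leak at least $(k_y^2r^2/k_x)\Psi_\alpha(\kappa)-o(1)$. We do not solve the training dynamics in that case.

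## Discussion

With equal frequencies, the modes that IL removes have no compositional content, so rank reduction and scale work independently. With unequal frequencies, those modes carry part of the rule. Our results measure this part and show that depth and further generations cannot avoid losing it. For $\alpha>1$, the benefit of scale is controlled by the number of modes that survive transmission.

The analysis retains several simplifications of ref. 3: linear networks, decoupled modes, continuous signals, and no sampling of the training set. We also assume that frequency is unrelated to attribute content. In Theorem 2, each compositional signal deviates from the rule by only $O(n^{-1/2})$, so rounding it would restore the rule. Whether a comparable obstruction holds for discrete signals remains open.

## Materials and Methods

All results are analytical. We express the deficit as the mass of a spectral measure and compute its transforms by block matrix inversion. The limiting calculation follows the resolvent method for sample covariance matrices (11) and their eigenvectors (12). The trigonometric parametrization is of the kind used for Fuss–Catalan laws (13). The probabilistic inputs are Hoeffding's comparison for sampling without replacement (14), and the standard Bernstein and net bounds (15).

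## SI Appendix

Unmarked norms are Euclidean or operator norms. Throughout, $n$ is sufficiently large.

### A. Exact Identities

Let $a_i\in\mathbb R^n$ be the $\Omega$ part of $u_i$, so that $\sum_ia_ia_i^T=I_n$. Define

$$\nu=\sum_i\|a_i\|^2\delta_{\lambda_i},\qquad H_k=I_n-(\Pi_k)_{\Omega\Omega}=\sum_{\lambda_i\le\lambda_{k+1}}a_ia_i^T.$$

Then $\Delta_k=\operatorname{tr}H_k=\nu([0,\lambda_{k+1}])$.

The positive eigenvalues of $\Sigma$ are the eigenvalues of $A=cF+F^{1/2}Z^TZF^{1/2}$. The second summand is positive semidefinite of rank $n$, so

$$\lambda_{j+n}\le cp_j\le\lambda_j\qquad(1\le j\le P). \tag{S1}$$

For $s>0$, put

$$q_j=\frac{cp_j}{cp_j+s},\quad Q=\operatorname{diag}(q),\quad R=(cI+ZQZ^T)^{-1},\quad \ell_j=q_jz_j^TRz_j.$$

Also put $N_1=\sum_jq_j$ and $N_2=\sum_jq_j^2$.

**Lemma 1.** *We have*

$$s[(\Sigma+s)^{-1}]_{\Omega\Omega}=cR,\qquad \sum_i\frac{\lambda_i}{\lambda_i+s}=\sum_j\big[q_j+(1-q_j)\ell_j\big], \tag{S2}$$

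$$S(s):=\int\frac{s^2\,d\nu(\lambda)}{(\lambda+s)^2}=c\operatorname{tr}\big[R^2(cI+ZQ^2Z^T)\big]. \tag{S3}$$

*IL outcomes and their limits satisfy $\mathcal L(W)\le\Delta(W)$ and, for $k\ge n$,*

$$\Delta(W)\ge(1-\pi_{k+1})\Delta_k,\qquad \mathcal L(W)\ge(\pi_n-\pi_{k+1})^2(1-\|H_n\|)\Delta_k. \tag{S4}$$

*Proof.* In block form,

$$\Sigma+s=\begin{bmatrix}ZFZ^T+s&\sqrt c\,ZF\\ \sqrt c\,FZ^T&cF+s\end{bmatrix}.$$

The Schur complement of the lower right block is $(s/c)R^{-1}$. Hence the $\Omega$ rows of $s(\Sigma+s)^{-1}$ are $[\,cR,\ -\sqrt c\,RZQ\,]$. This gives the first identity, and their squared Frobenius norm gives Eq. S3.

The same factorization gives

$$\det(I+\Sigma/s)=\det(I+cF/s)\det(I+ZQZ^T/c).$$

Apply $-s\frac{d}{ds}\ln$ and use $-s\,dq_j/ds=q_j(1-q_j)$ to obtain the second identity in Eq. S2.

Since $W^2\preceq W$, we have $\mathcal L\le\operatorname{tr}(W_{\Omega\Omega}-W_{\Omega\Omega}^2)\le\Delta$. The first bound in Eq. S4 follows from $\Delta=\sum_i(1-\pi_i)\|a_i\|^2$ and Observation 1.

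For the second bound, let $J$ project onto the $\Omega$ coordinates. Then

$$\mathcal L(W)=\tfrac12\|JW-WJ\|_F^2=\tfrac12\sum_{i,j}(\pi_i-\pi_j)^2\langle a_i,a_j\rangle^2.$$

Keep only the pairs with $\lambda_i>\lambda_{n+1}$ and $\lambda_j\le\lambda_{k+1}$, together with their reversals. These contribute at least $(\pi_n-\pi_{k+1})^2\operatorname{tr}[(I-H_n)H_k]$, which proves the bound. ∎

Letting $s\to0$ and using $ZZ^T=PI$ gives $H_P=\frac{c}{c+P}I$. Since $\mathcal L(\Pi_k)=\operatorname{tr}(H_k-H_k^2)$, this proves Eq. 3.

### B. The Random Order

**Lemma 2.** *There is an absolute integer $b\ge4$ such that the following event $\mathcal E$ has high probability.*

1. *For all $bn\le m\le P$, $\ \frac m2I\preceq\sum_{j\le m}z_jz_j^T\preceq\frac{3m}2I$.*
2. *For all $m\le n/b$, the first $m$ columns satisfy $Z_{\le m}^TZ_{\le m}\succeq\frac n2I$.*

*Proof.* For a unit vector $v$ and a uniform sign vector $z$, the variable $(v^Tz)^2-1$ is centered and subexponential with an absolute constant. Theorem 4 of ref. 14 states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The exponential-moment proof of Bernstein's inequality therefore gives

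$$\Pr\Big(\Big|\sum_{j\le m}(v^Tz_j)^2-m\Big|>m/4\Big)\le2e^{-\gamma m}$$

for an absolute $\gamma>0$.

The unit sphere has a $\frac14$-net of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound over the net and over $m\ge bn$ proves part 1 for large $b$.

The first $n^2$ columns can be coupled to independent uniform columns, with failure probability at most $n^42^{-n}$. Apply the same net argument to the $n$ independent rows of an $n\times\lfloor n/b\rfloor$ sign matrix. It fails with probability at most $2\cdot9^{n/b}e^{-\gamma n}$. Passing to principal submatrices proves part 2. ∎

On $\mathcal E$, every partial sum $\sum_{j\le m}z_jz_j^T$ is at most $\frac32(m+bn)I$. For nonincreasing weights $\omega_j\ge0$, summation by parts therefore gives

$$\frac12\sum_j\min(\omega_j,\omega_{bn})\,I\ \preceq\ \sum_j\omega_jz_jz_j^T\ \preceq\ \frac32\Big(\sum_j\omega_j+bn\,\omega_1\Big)I. \tag{S5}$$

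Applying the upper bound to the weights $\min(\omega_j,\omega_m)$ gives

$$\Big\|\sum_{j>m}\omega_jz_jz_j^T\Big\|\le\frac32\Big(\sum_{j>m}\omega_j+(m+bn)\omega_m\Big). \tag{S6}$$

**Lemma 3.** *There is an absolute constant $K$ such that, on $\mathcal E$, $\lambda_{n+1}\le Kc\,(p_m+T_m/n)$ for all $1\le m\le n/b$.*

*Proof.* Let $v$ be a unit vector in $\ker(ZF^{1/2})$, which has codimension $n$. Put $y=F^{1/2}v$. Then $v^TAv=c\|y\|^2$ and $\|y_{>m}\|^2\le p_m$. Since $Zy=0$,

$$\tfrac n2\|y_{\le m}\|^2\le\|Z_{\le m}y_{\le m}\|^2=\|Z_{>m}y_{>m}\|^2\le\Big\|\sum_{j>m}p_jz_jz_j^T\Big\|.$$

Eq. S6 and the min–max principle finish the proof. ∎

### C. Proof of Theorem 1

Work on $\mathcal E$. Implied constants depend only on $\alpha$.

For real $m\in[bn,P]$, take $s=s_m:=cp_1m^{-\alpha}$, so that $q_j=[1+(j/m)^\alpha]^{-1}$. Then $q_{bn}\ge\frac12$ and $N_1\ge bn/2$. By Eq. S5,

$$\tfrac14N_1I\preceq ZQZ^T\preceq\tfrac92N_1I.$$

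Since $\operatorname{tr}(cI+ZQ^2Z^T)=n(c+N_2)$, Eq. S3 gives

$$S(s_m)\asymp\frac{cn(c+N_2)}{(c+N_1)^2}.$$

For $d=1,2$, summing $q_j^d\asymp\min(1,(m/j)^{d\alpha})$ shows that

$$N_d\asymp\begin{cases}m,&d\alpha>1,\\ m\ln(eP/m),&d\alpha=1,\\ m^{d\alpha}P^{1-d\alpha},&d\alpha<1.\end{cases}$$

Thus $N_1^2/N_2\asymp V(m)\ge m$. If $\alpha>1$, both sums have order $m$. If $\alpha\le1$ and $c\le2m$, then $c\lesssim N_2\le N_1$. In either case,

$$S(s_m)\asymp\frac{cn}{c+V(m)}. \tag{S7}$$

*Upper bound.* Let $m=k+1-n$, which is at least $bn$ and lies in $[k/2,k]$. Eq. S1 gives $\lambda_{k+1}\le s_m$, so $\Delta_k\le4S(s_m)$. Now use Eq. S7 and $V(m)\asymp V(k)$.

*Lower bound.* Let $L>1$ be a constant chosen below. If $Lk>P$, then

$$\Delta_k\ge\Delta_P=\frac{cn}{c+P}\ge\frac1L\,\frac{cn}{c+V(k)}.$$

Suppose instead that $Lk\le P$. For $\lambda\ge s_k$,

$$\Big(\frac{s_{Lk}}{\lambda+s_{Lk}}\Big)^2\le4L^{-2\alpha}\Big(\frac{s_k}{\lambda+s_k}\Big)^2.$$

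Because $\lambda_k\ge s_k$, every eigenvalue below $s_k$ is at most $\lambda_{k+1}$. Therefore

$$\Delta_k\ge\nu([0,s_k))\ge S(s_{Lk})-4L^{-2\alpha}S(s_k).$$

Eq. 4 gives $V(Lk)\le g(L)V(k)$, where $g(L)=L$ for $\alpha>\frac12$ and $g(L)=1+\ln L$ otherwise. By Eq. S7, there are constants $C,C'>0$, independent of $L$, with

$$\Delta_k\ge\Big(\frac{C}{g(L)}-\frac{C'}{L^{2\alpha}}\Big)\frac{cn}{c+V(k)}.$$

Since $g(L)=o(L^{2\alpha})$, the bracket is positive for a large fixed $L$. Finally, Eq. S4 gives $\Delta(W)\ge\Delta_k/2$. ∎

### D. Proof of Theorem 2

Implied constants may now also depend on $c$ and on other fixed parameters.

**Step 1: the transforms.** Fix $\sigma>0$ and take $s=c\sigma p_n$. Then $q_j=q(j/n)$, where $q(u)=(1+\sigma u^\alpha)^{-1}$, and $N_1=O(n)$. On $\mathcal E$, Eq. S5 gives $\|R\|=O(1/n)$, so $h_n:=\operatorname{tr}R=O(1)$. We claim that

$$\frac1n\sum_j\Big|\ell_j-\frac{q_jh_n}{1+q_jh_n}\Big|\to0\quad\text{in probability}. \tag{S8}$$

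Define $R'$ like $R$, using only the terms $j\le n^2$. By Eq. S6, the omitted matrix has norm $O(n^{2-\alpha})=o(n)$ on $\mathcal E$. Hence $R\preceq R'\preceq(1+o(1))R$. The terms $j>n^2$ contribute $O(n^{-1}\sum_{j>n^2}q_j)=o(1)$ to Eq. S8. It is thus enough to prove the claim for $R'$ and $j\le n^2$. By the coupling in Lemma 2, we may take these columns to be independent.

Let $R_j$ be defined like $R'$ with term $j$ omitted, and put $y_j=z_j^TR_jz_j$. The event $\mathcal E_j=\{\|R_j\|\le1/(q(b)n)\}$ is independent of $z_j$. All these events hold whenever $\sum_{i\le bn}z_iz_i^T\succeq\frac{bn}2I$, because $bn/2-n\ge n$.

Given $R_j$, the variable $y_j$ has mean $\operatorname{tr}R_j$ and variance at most $2\|R_j\|_F^2$. Also, $0\le\operatorname{tr}R_j-\operatorname{tr}R'\le\|R_j\|$. Hence, uniformly in $j$,

$$\mathbb E\big[\,|y_j-\operatorname{tr}R'|\,\mathbf 1_{\mathcal E_j}\big]=O(n^{-1/2}).$$

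The Sherman–Morrison formula gives $q_jz_j^TR'z_j=q_jy_j/(1+q_jy_j)$, a $q_j$-Lipschitz function of $y_j\ge0$. Summing over $j$ and applying Markov's inequality proves Eq. S8.

We have $\sum_j\ell_j=n-ch_n$. The Riemann sums in Eq. S8 converge uniformly for bounded $h_n$, so $h_n$ converges in probability to the unique $h>0$ satisfying

$$1=\int_0^\infty\frac{q(u)h}{1+q(u)h}\,du=B\sigma^{-1/\alpha}h(1+h)^{1/\alpha-1},\qquad B=\int_0^\infty\frac{du}{1+u^\alpha}.$$

By Eqs. S2 and S8,

$$\frac1n\sum_i\frac{\lambda_i}{\lambda_i+s}\ \to\ \int_0^\infty\frac{q(u)(1+h)}{1+q(u)h}\,du=1+\frac1h=:w.$$

Rescale the eigenvalues to $t_i=\lambda_i/(cB^\alpha p_n)$ and put $x=\sigma/B^\alpha$. Let $\nu_n$ be the rescaled image of $\nu/c$, and let $\mu_n=n^{-1}\sum_{i\le P}\delta_{t_i}$. We have shown that, for every $x>0$, in probability,

$$\int\frac{x\,d\nu_n(t)}{t+x}\to h(x)=\frac1{w(x)-1},\qquad \int\frac{t\,d\mu_n(t)}{t+x}\to w(x), \tag{S9}$$

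where $w(x)>1$ solves $w^{\alpha-1}(w-1)=1/x$.

**Step 2: the limiting measures.** Every subsequence has a further subsequence along which Eq. S9 holds almost surely for all positive rational $x$. Taking $x=1$ shows that $d\nu_n/(1+t)$ and $t\,d\mu_n/(1+t)$ have bounded mass on the compact space $[0,\infty]$. Any weak limits $\tilde\nu,\tilde\mu$ satisfy

$$h(x)=\int\frac{x(1+t)}{t+x}\,d\tilde\nu,\qquad w(x)=\int\frac{1+t}{t+x}\,d\tilde\mu.$$

In particular, $\tilde\nu(\{0\})=h(0+)=0$ and $\tilde\mu(\{\infty\})=w(\infty)=1$. Write $\nu_\infty=(1+t)\tilde\nu$ on $[0,\infty)$ and $\mu_\infty=(1+1/t)\tilde\mu$ on $(0,\infty]$.

These representations extend $h$ and $w$ analytically off the negative axis, with $\operatorname{Im}w>0$ when $\operatorname{Im}x<0$. In that half-plane, analytic continuation gives $h=1/(w-1)$ and, with principal logarithms,

$$(\alpha-1)\operatorname{Log}w+\operatorname{Log}(w-1)=-\operatorname{Log}x.$$

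As $x$ approaches a compact subset of the negative axis from below, the real part of this equation keeps $w$ bounded and away from $0$ and $1$. Every limit point of $w$ at $x=-t$ lies in the closed upper half-plane and satisfies

$$(\alpha-1)\arg w+\arg(w-1)=\pi,\qquad |w|^{\alpha-1}|w-1|=1/t. \tag{S10}$$

A real solution must lie in $(0,1)$, which requires $t\ge t_*:=\alpha^\alpha/(\alpha-1)^{\alpha-1}$.

For a nonreal solution, put $\phi=\arg w$. The triangle with vertices $0,1,w$ has angles $\phi$, $(\alpha-1)\phi$ and $\pi-\alpha\phi$. Thus $0<\phi<\pi/\alpha$, and the law of sines gives

$$w=\frac{\sin((\alpha-1)\phi)}{\sin(\alpha\phi)}e^{i\phi},\qquad w-1=\frac{\sin\phi}{\sin(\alpha\phi)}e^{i(\pi-(\alpha-1)\phi)}. \tag{S11}$$

Along this regular curve, $1/t=w^{\alpha-1}(1-w)$ is real. Its derivative in $w$ has no nonreal zero, so $t(\phi)$ is strictly monotone. The endpoint limits show that it decreases from $t_*$ to $0$.

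It follows that the boundary value of $w$ is given by Eq. S11 for $t<t_*$, and that all its limit points are real for $t>t_*$. By Stieltjes inversion, both measures have densities on $(0,\infty)$. These vanish beyond $t_*$, and on $(0,t_*)$ they are

$$\frac{d\mu_\infty}{dt}=\frac{\operatorname{Im}w}{\pi t}>0,\qquad \frac{d\nu_\infty}{dt}=-\frac1{\pi t}\operatorname{Im}\frac1{w-1}>0.$$

Along the curve, the differential $-dt/t=\big(\frac{\alpha-1}{w}+\frac1{w-1}\big)dw$ is real. Integrating gives

$$\begin{aligned}
\mu_\infty((t(\phi),\infty])&=1+\tfrac1\pi\big[\alpha\operatorname{Im}w+\arg(w-1)-\pi\big],\\
\nu_\infty([0,t(\phi)])&=\tfrac1\pi\operatorname{Im}\Big[(\alpha-1)\operatorname{Log}\frac{w-1}{w}-\frac1{w-1}\Big].
\end{aligned} \tag{S12}$$

Substituting Eq. S11 turns these expressions into Eqs. 5 and 6. The first increases strictly from $1$ to $\infty$, and $\nu_\infty$ has total mass $\alpha-1$.

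The limits do not depend on the subsequence. Hence $\mu_n((t,\infty))\to\mu_\infty((t,\infty])$ and $\nu_n([0,t])\to\nu_\infty([0,t])$ in probability for every finite $t>0$.

**Step 3: the deficit.** If $\kappa>1$, positivity of the density of $\mu_\infty$ gives $t_{k+1}\to t(\phi)$, with $\phi$ determined by Eq. 5. Since $\nu_\infty$ has no atoms,

$$\Delta_k/c=\nu_n([0,t_{k+1}])\to\Psi_\alpha(\kappa).$$

Now let $\kappa=1$. Comparing with ranks $\lceil\kappa'n\rceil$ and letting $\kappa'\downarrow1$ gives the lower limit $\alpha-1$. Lemma 3 with $m=\lfloor n/b\rfloor$ gives $\lambda_{n+1}=O(p_n)$ on $\mathcal E$. So $t_{k+1}$ is bounded by a constant, which gives the upper limit $\alpha-1$.

**Step 4: the leak and expressivity.** Choose a fixed $\sigma$ such that $s=c\sigma p_n\ge\lambda_{n+1}$ on $\mathcal E$. Eq. S2 gives $H_k\preceq H_n\preceq2cR$, so $\|H_k\|\le\|H_n\|=O(1/n)$. Eq. S4 now proves the lower bound for all IL outcomes. Moreover,

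$$\mathcal L(\Pi_k)=\operatorname{tr}(H_k-H_k^2)=(1-O(1/n))\Delta_k.$$

Finally, $\|(\Pi_k)_{\Omega\Gamma}\|^2=\|H_k-H_k^2\|=O(1/n)$. The $\Omega$ part of $\Pi_kX_j$ is therefore within

$$\sqrt n\,\|H_k\|+\sqrt c\,\|(\Pi_k)_{\Omega\Gamma}\|=O(n^{-1/2})$$

of $z_j$, for every $j$. Distinct columns of $Z$ are at distance at least $2$, so the signals are distinct. ∎

### E. Proof of Theorem 3

Work on $\mathcal E$.

*Sufficiency.* Fix $\varepsilon<1/(2b)$ and put $m=\lceil\varepsilon n\rceil$. By Eq. 8, both $T_m$ and $T_{bn}$ equal $(1+o(1))T_n$. Let $\theta=2KT_n/n$ and $s=c\theta$. Lemma 3 gives $\lambda_{n+1}\le s$.

For $j\ge m$ we have $p_j\le\theta$, so $p_j/(2\theta)\le q_j\le p_j/\theta$. Hence $\sum_{j>bn}q_j\ge n/(5K)$, and Eq. S5 gives $\|R\|\le10K/n$. Also,

$$N_2\le m+p_mT_m/\theta^2=\varepsilon n+o(n).$$

By Eq. S3,

$$\Delta_n\le4S(s)\le4cn(c+N_2)\|R\|^2\le400K^2c\,(\varepsilon+o(1)).$$

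Since $\varepsilon$ is arbitrary, $\Delta_n\to0$.

*Necessity.* If Eq. 8 fails, there are $\varepsilon,\delta>0$ and a subsequence on which $np_m\ge\delta T_n$, where $m=\lceil\varepsilon n\rceil$. Decreasing $\varepsilon$ preserves this inequality, so assume $m\le n/b$.

Put $s=np_m$. Then $T_m=O(s)$, and Lemma 3 gives $\lambda_{n+1}=O(s/n)$.

Let $M=\sum_{j\le m}p_jX_jX_j^T$. By part 2 of Lemma 2, $M$ has $m$ eigenvalues of at least $s/2$. By Eq. S6,

$$\|\Sigma-M\|\le\Big\|\sum_{j>m}p_jz_jz_j^T\Big\|+cp_m=O(s).$$

So $\Sigma+sI\preceq M+K'sI$ for some constant $K'$, and

$$\sum_{j\le m}[A(A+s)^{-1}]_{jj}=\operatorname{tr}\big[M(\Sigma+s)^{-1}\big]\ge\frac m{1+2K'}.$$

Let $v_i$ be the orthonormal eigenvectors of $A$ with $u_i=XF^{1/2}v_i/\sqrt{\lambda_i}$. Put $\mathcal I=\{i:\lambda_i>\lambda_{n+1}\}$ and $g_j=\sum_{i\in\mathcal I}v_{ij}^2$. Then

$$[A(A+s)^{-1}]_{jj}\le g_j+\lambda_{n+1}/s=g_j+O(1/n).$$

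Thus $\sum_{j\le m}g_j=\Omega(n)$, and Cauchy–Schwarz gives $\sum_jg_j^2=\Omega(n)$.

Since $|\mathcal I|\le n$,

$$\Delta_n\ \ge\ \sum_{i\in\mathcal I}(1-\|a_i\|^2)=c\sum_jp_j\sum_{i\in\mathcal I}\frac{v_{ij}^2}{\lambda_i}, \tag{S13}$$

with equality when $\lambda_n>\lambda_{n+1}$. A second use of Cauchy–Schwarz gives $g_j^2\le A_{jj}\sum_{i\in\mathcal I}v_{ij}^2/\lambda_i$, where $A_{jj}=p_j(n+c)$. Therefore

$$\Delta_n\ge\frac c{n+c}\sum_jg_j^2=\Omega(1).$$

Eq. S4 extends this bound to every IL outcome that keeps at most $n$ modes. ∎

### F. Proof of Proposition 1

The rows of $W$ lie in the span of the inputs, so $W_{\Omega\Gamma}Z^T=\sqrt c\,W_{\Omega\Omega}$. The projector onto the row space of $Z$ is $Z^TZ/P$, and

$$\|W_{\Omega\Gamma}Z^TZ/P\|_F^2=c\|W_{\Omega\Omega}\|_F^2/P\le cn/P.$$

Projecting $\hat Y_\Omega=W_{\Omega\Omega}Z+\sqrt c\,W_{\Omega\Gamma}$ off this row space proves the first claim. If $\hat Y_\Omega=UZ+\sqrt{c'}\,U'$, then $c'\|U'\|_F^2=\|\hat Y_\Omega-UZ\|_F^2$, which proves the second.

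For the third, let $e_j$ be the unit vector of the $j$-th identity feature. Then $\Sigma e_j=\sqrt c\,p_jX_j$. On $\mathcal E$, we have $\lambda_n\ge\lambda_{\min}(ZFZ^T)\ge bn\,p_{bn}/2$. Hence

$$\|\Pi_ne_j\|^2\le\frac{\|\Sigma e_j\|^2}{\lambda_n^2}=\frac{c(n+c)p_j^2}{\lambda_n^2}=O\big(n^{-1}(n/j)^{2\alpha}\big).$$

Summing over $j>Ln$ gives $O(L^{1-2\alpha})$. ∎
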